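# Optimal Polynomial-Time Rates for Heteroscedastic Regression with Periodic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $w^*\in\mathbb R^d$ from $n$ samples $y_i=\langle w^*,x_i\rangle+\epsilon_i\,\sigma(\langle f^*,x_i\rangle)$, where $x_i\sim\mathcal N(0,I)$ and $f^*$ is unknown. For the link $\sigma(t)=t$, Baby, Das, Nagaraj and Netrapalli (2023) improved the least squares rate $d/n$ to $\tilde O(1/n+d^2/n^2)$ in polynomial time, and left other links open. We show that this improvement can be statistically available and yet computationally out of reach. For $\sigma=\sin$, a fixed symmetric sub-Gaussian noise law and polynomially large $\|f^*\|$, the minimax risk is $\tilde\Theta(d^2/n^2)$. Under the Continuous LWE assumption, which follows from the worst-case hardness of lattice problems, no polynomial-time estimator beats ordinary least squares by any constant factor. More generally, we determine the optimal polynomial-time rate, up to logarithms, for periodic links with zeros of any order $p$ and all regular symmetric noise laws. With Gaussian noise there is a gap exactly when $1/2<p<1$: the exponent of $d/n$ falls from $2p$ to $\max\{1,2p/(2-p)\}$. For powers of the sine we also give an efficient minimax-rate algorithm below the threshold $\|f^*\|^2=\frac14\log(n/d)$, and a low-degree lower bound above it.

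## 1 Introduction

When training data vary in quality, a learner gains by giving more weight to the reliable examples. If reliability is not labelled, it must be learned from the same data. Classical theory says that this costs nothing asymptotically in fixed dimension (Carroll, 1982; Robinson, 1987). In high dimension, however, finding the reliable examples is also a computational problem.

We study this problem in the model

$$y_i=\langle w^*,x_i\rangle+\epsilon_i\,\sigma(\langle f^*,x_i\rangle),\qquad x_i\sim\mathcal N(0,I_d),\tag{1}$$

where $\epsilon_i$ is independent of $x_i$, the link $\sigma$ is known, and $f^*$ is an unknown nuisance parameter. For $\sigma(t)=t$, the SymbLearn algorithm of Baby et al. (2023) alternately refines estimates of $w^*$ and $f^*$. It reaches squared error $\tilde O(\|f^*\|^2(1/n+d^2/n^2))$, which is near optimal even when $f^*$ is known. The gain over ordinary least squares (OLS) comes from the samples near the zero of the link. Baby et al. remark that their results extend to centered sub-Gaussian $\epsilon_i$, and they propose general links as future work. We show that an efficient extension is impossible in general, and we determine what remains possible for periodic links.

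### 1.1 Contributions

Say that a rate has *exponent* $e$ if it equals $(d/n)^e$ up to logarithmic factors. The *signed Rayleigh* law has density $\frac12|u|e^{-u^2/2}$.

**Theorem 1 (Main result, informal).** *Let $\sigma(t)=|\sin t|^p$, and let $n/d$ and $\|f^*\|$ be any fixed positive powers of $d$. Under the Continuous LWE assumption, the optimal exponents for estimating $w^*$ are as follows.*

| Order of the zeros | Unlimited time | Polynomial time, Gaussian $\epsilon$ | Polynomial time, signed Rayleigh $\epsilon$ |
|---|---|---|---|
| $p\le 1/2$ | $1$ | $1$ | $1$ |
| $1/2<p\le 2/3$ | $2p$ | $\mathbf 1$ | $2p$ |
| $2/3<p<1$ | $2p$ | $\mathbf{2p/(2-p)}$ | $2p$ |
| $p=1$ | $2$ | $2$ | $\mathbf 1$ |
| $p>1$ | $2p$ | $2p$ | $2p$ |

Bold entries mark the gaps. The unlimited-time exponent is also attainable in polynomial time when $f^*$ is known. So neither ignorance of $f^*$ nor limited computation changes the rate alone, but together they do.

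**Lower bound.** We show that an efficient estimator behaves as if the noise were independent of the covariates, with the same marginal law. For the sine link and signed Rayleigh noise, this marginal law is exactly Gaussian. Model (1) then looks like ordinary homoscedastic regression, and the whole factor $n/d$ is lost. This is the largest gap in our class. It occurs for simple zeros, the kind that the linear link has.

**Upper bound.** One algorithm, which never estimates $f^*$, matches the lower bound for every link and noise law in our class. The rate depends on the noise law only through whether two numbers vanish: its density at zero, and one value of a Mellin transform. For a smooth periodic link with simple zeros, the rate $d^2/n^2$ is efficiently attainable if and only if the noise density is positive at zero.

**Threshold for learning the noise model.** For powers of the sine, a spectral start followed by alternating refinement attains the minimax rate up to $\|f^*\|^2\approx\frac14\log(n/d)$. Above this value, beating the exponents in the table would solve a testing problem on which all low-degree polynomials fail.

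### 1.2 Related Work

The closest work is Baby et al. (2023). Their lower bound is statistical and treats $f^*$ as known, so it cannot detect a cost of learning $f^*$. Our algorithm below the threshold follows their plan of spectral initialization and alternation.

Compton and Schramm (2026) study regression with unknown noise variances that are independent of the covariates. They, and Diakonikolas et al. (2025), give statistical query evidence for computational gaps when some labels are noiseless. Our gaps come instead from the dependence of the noise on the covariates. They hold for a fixed link and a fixed noise law, against all polynomial-time estimators. Our update is a smooth relative of the residual-balance statistic of Compton and Schramm. Lemma 13 is a variant, with a logarithmic loss and without unimodality, of their Hellinger modulus lower bound. Rates for location families with singular densities go back to the work collected in Ibragimov and Has'minskii (1981).

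Continuous LWE is due to Bruna et al. (2021). Song et al. (2021) used it to show that a periodic *regression function* is hard to learn, and we borrow their idea of applying a periodic function to its labels. Here the regression function is linear and easy to estimate consistently, and hardness determines the exponent. Gupte et al. (2024) obtain lattice-based hardness for sparse regression. Damian et al. (2024) characterize the low-degree complexity of single-index models, and Appendix E uses their Hermite expansion.

Two older ideas also underlie our argument. A sufficiently irregular nuisance function acts like independent randomness (Robins and Ritov, 1997), and reductions can identify optimal polynomial-time rates (Berthet and Rigollet, 2013).

### 1.3 Organization

Section 2 gives the assumptions. Section 3 treats estimation with information about $f^*$, and Section 4 gives an algorithm that needs none. Section 5 states the results, Section 6 explains the proofs, and Section 7 concludes. Full proofs are in the appendices.

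### 1.4 Notation

Constants $c,C>0$ may depend on the link, the noise law and the parameter $\eta$ below. The symbols $\mathrm{polylog}$, $\tilde O$ and $\tilde\Omega$ involve fixed powers of $\log n$. A quantity is *negligible* if it decays faster than every power of $n$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2 Problem Formulation and Preliminaries

Fix $\eta\in(0,1/2)$. Throughout, $d\to\infty$, $d^{1+\eta}\le n\le d^{1/\eta}$, and the norm $\gamma=\|f^*\|$ is known, with $1\le\gamma\le d^{1/\eta}$. The risk of an estimator is

$$R(\hat w)=\sup_{\|w^*\|\le1,\ \|f^*\|=\gamma}\mathbb E\|\hat w-w^*\|^2 .$$

We project all final estimates onto the unit ball, so high-probability bounds imply risk bounds.

### 2.1 Links and noise laws

The link is $\sigma=|h|^p$, where $p>0$ and $h:\mathbb R\to[-1,1]$ is $C^2$ and $2\pi$-periodic. We assume that $h$ has at least one zero and that all its zeros are simple. Put $a=1/p$.

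The noise $\epsilon$ has an even Lipschitz density $q$ and characteristic function $\varphi$ such that

$$q(u)\le Ce^{-cu^2},\qquad |uq'(u)|\le C(1+u^2)q(u)\ \text{ a.e.},\qquad|\varphi(s)|\le \frac{C}{1+s^2}.\tag{2}$$

The Gaussian law, the signed Rayleigh law and their mixtures satisfy (2). Since $\epsilon$ is symmetric, the links $h$ and $|h|$ define the same model.

For $a<2$, let $M=\int_0^\infty\varphi(s)s^{a-1}ds$. Define

$$\kappa=\begin{cases}2&\text{if } a\ge2,\text{ or if } a<2\text{ and }M=0,\\ \min\{2,\,2a-1\}&\text{if }1<a<2,\ M\ne0\text{ and }q(0)>0,\\ a&\text{otherwise.}\end{cases}$$

The polynomial-time exponent will be $2/\kappa$, and the minimax exponent will be $2/\min\{a,2\}$. They differ exactly when $\kappa>a$. By Lemma 11,

$$\kappa>a\iff \big(p=1\text{ and }q(0)=0\big)\ \text{ or }\ \big(\tfrac12<p<1\text{ and }q(0)>0\big).\tag{3}$$

### 2.2 The hardness assumption

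In the Continuous LWE problem, one receives polynomially many independent pairs $(x,\Theta)$ with $x\sim\mathcal N(0,I_k)$, and must distinguish two cases.

- *Planted:* $\Theta=\langle f,x\rangle+e\bmod 2\pi$. The vector $f$ is shared by all pairs and is uniform on the sphere of radius $\gamma$, and $e\sim\mathcal N(0,\beta^2)$.
- *Null:* $\Theta$ is uniform and independent of $x$.

**Assumption (CLWE).** *If $\gamma\ge6\sqrt k$, $\beta<1$ and $\gamma/\beta\le\mathrm{poly}(k)$, then the advantage of every polynomial-size circuit family decays faster than every power of $k$.*

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case GapSVP and SIVP with polynomial approximation factors. Their condition $\gamma\ge2\sqrt k$ reads $\gamma\ge2\sqrt{2\pi k}$ in our normalization. Gupte et al. (2022) give a classical reduction from LWE with similar parameters. As usual, real numbers are represented with polynomially many bits.

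## 3 Estimating with Partial Information

### 3.1 When $f^*$ is known

**Lemma 2 (Least squares on selected samples).** *Fix $f'$ with $\|f'\|\ge1/2$ and a $2\pi$-periodic set $E$ of measure $\ell$ per period. Among $m\le n$ samples, select those with $\langle f',x_i\rangle\in E$, and assume $m\ell\ge d\log^2n$. Suppose their responses are $\langle v,x_i\rangle+b_i+e_i$, where $|b_i|\le b$. Suppose that, given the covariates, the $e_i$ are independent and centered with sub-exponential norm at most $s$. Then least squares on the selected samples satisfies, w.h.p.,*

$$\|\hat v-v\|\le Cb+s\sqrt{d/(m\ell)}\,\mathrm{polylog}.$$

Taking $E=\mathbb R$ shows that OLS has risk $\tilde O(d/n)$. If $f^*$ is known, take $f'=f^*$ and $E=\{\sigma\le s\}$ with $s^a=Cd\log^2n/n$. This gives risk $\tilde O((d/n)^{2p})$ in polynomial time.

### 3.2 When $f^*$ is approximately known

**Lemma 3 (Alternating refinement).** *Let $h=\sin$ and $p>1/2$. There is $K=\mathrm{polylog}$ with the following property. Given $f'$ independent of the data with $\|f'-f^*\|\le1/(4K)$, a polynomial-time procedure attains $\|\hat w-w^*\|^2=\tilde O((d/n)^{2p})$ w.h.p.*

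The computational difficulty therefore lies entirely in finding a first approximation of $f^*$. Both lemmas are proved in Appendix B.

## 4 Algorithm

Fix a smooth, nonzero function $\psi\ge0$ supported in $[1/2,1]$, and set $\Psi(v)=\int\psi(\omega)\sin(\omega v)\,d\omega$. Let $L$ be a sufficiently large power of $\log n$.

**Algorithm 1 (Residual halving).**

1. Split the data into $C\log n$ batches of equal size $m$.
2. Compute $\hat w$ by OLS on the first batch. If $\kappa=2$, output $\hat w$. Otherwise set $\lambda=L\sqrt{d/n}$.
3. While $\lambda^\kappa\ge Ld/n$, take a fresh batch, form $\rho_i=y_i-\langle\hat w,x_i\rangle$, and update
$$\hat w\leftarrow\hat w+\lambda\,\frac{\sum_i x_i\Psi(\rho_i/\lambda)}{\sum_i\Psi'(\rho_i/\lambda)},\qquad\lambda\leftarrow\lambda/2 .$$
4. Output $\hat w$.

## 5 Main Results

The first two results are unconditional.

**Theorem 4 (Minimax rate).** *We have $\inf_{\hat w}R(\hat w)=\tilde\Theta\big((d/n)^{\max\{1,2p\}}\big)$. The lower bound holds even if $f^*$ is known.*

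There is no $1/n$ term, because zeros of the link away from the origin carry information about the component of $w^*$ along $f^*$.

**Theorem 5 (Residual halving).** *If $\gamma\ge\log n$, Algorithm 1 has risk $\tilde O\big((d/n)^{2/\kappa}\big)$.*

Our main result says that this cannot be improved.

**Theorem 6 (Computational lower bound).** *Assume CLWE and let $\gamma\ge d^{\eta}$. Every polynomial-time estimator satisfies $R(\hat w)=\tilde\Omega\big((d/n)^{2/\kappa}\big)$.*

In the extreme case we also get the constant.

**Corollary 7 (OLS is optimal in polynomial time).** *Let $\sigma=\sin$, let $\epsilon$ be signed Rayleigh, and let $\gamma\ge d^\eta$. The minimax risk is $\tilde\Theta(d^2/n^2)$, and OLS has risk at most $(1+o(1))\,d/n$. Under CLWE, every polynomial-time estimator has risk at least $(1-o(1))\,d/n$.*

The last result concerns smaller $\gamma$. Let $\mathbb P$ be the law of $(x_i,\xi_i)_{i\le n}$, where $\xi_i=\epsilon_i\sigma(\langle f^*,x_i\rangle)$ and $f^*$ is uniform on the sphere of radius $\gamma$. Under $\mathbb Q$, each $x_i$ and $\xi_i$ has the same law as under $\mathbb P$, but all of them are independent.

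**Theorem 8 (Threshold).** *Let $h=\sin$ and $\kappa>a$.*

*(a) There is a constant $\gamma_0$ such that, if $\gamma_0^2\le\gamma^2\le\frac{1-\eta}4\log(n/d)$, a polynomial-time estimator has risk $\tilde O((d/n)^{2p})$.*

*(b) Suppose $\gamma^2\ge\frac{1+\eta}4\log(n/d)$. Any polynomial-time estimator with risk $o\big((d/(n\log^4n))^{2/\kappa}\big)$ yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with error $o(1)$. However, every polynomial $F$ of degree at most $d^{\eta^2/4}$ in the covariates, with coefficients depending arbitrarily on $\xi_1,\dots,\xi_n$, satisfies*

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}F}.$$

Part (b) is evidence of hardness in the low-degree framework (Kunisky et al., 2019). Unlike Theorem 6, it does not rule out all polynomial-time algorithms.

## 6 Key Ideas behind Proofs

### 6.1 Lower bound: Theorem 6

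Given a Continuous LWE pair $(x,\Theta)$, we choose $w^*$ ourselves and form $y=\langle w^*,x\rangle+\epsilon\sigma(\Theta)$. Planted pairs produce model (1), up to a small total variation error. Null pairs produce a regression with independent noise $\xi=\epsilon\sigma(\Theta)$. Since we know $w^*$, we can measure an estimator's error, so an efficient estimator must have nearly the same risk in both models. It remains to prove a statistical lower bound for the null model.

### 6.2 The marginal noise: Theorems 5 and 6

The null risk is governed by the behavior at zero of the density $g$ of $\xi$. A fraction $\asymp\lambda^a$ of the samples have noise level below $\lambda$. An estimator that can identify them needs $d$ of them, and so reaches $\lambda^a\approx d/n$.

An estimator that cannot identify them sees only a feature of $g$ with width $\lambda$ and mass of order $|M|\lambda^a$. If $a>1$ and $q(0)>0$, this feature sits on a background of mass $\lambda$. The condition then becomes $(\lambda^a)^2/\lambda\approx d/n$, which gives $\kappa=2a-1$ whenever this beats OLS. If $M=0$, the feature cancels to leading order. For simple zeros $M=\pi q(0)$, which explains the role of $q(0)$.

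### 6.3 Threshold: Theorem 8

The first Fourier mode of the variance function puts a spike of size about $e^{-2\gamma^2}$ in the residual-weighted covariance matrix. The sampling error of this matrix is about $\sqrt{d/n}$, and the two balance at $\gamma^2=\frac14\log(n/d)$. A Hermite calculation shows that higher-degree statistics do no better.

## 7 Conclusion and Discussion

The statistical gain from vanishing noise extends from the linear link to all the periodic links considered here. Under CLWE, it can be obtained in full by an efficient estimator exactly when (3) fails, and Algorithm 1 has the optimal polynomial-time exponent in every case. Our lattice-based bound requires $\|f^*\|\ge d^\eta$. Deriving the threshold of Theorem 8 from a worst-case assumption remains open.

## Appendix A. Technical Lemmas

Call a phase $\Theta\in\mathbb R/2\pi\mathbb Z$ *regular* if it is uniform, or is $\mathcal N(0,\gamma^2)$ modulo $2\pi$ with $\gamma\ge1/2$. The densities of regular phases are uniformly Lipschitz and uniformly bounded above and below. Write $S=\sigma(\Theta)$ and $\xi=\epsilon S$. All constants below are uniform over regular phases.

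**Lemma 9 (Small noise levels).** *On some interval $[0,u_0]$, the variable $|h(\Theta)|$ has density $\mu_0+O(u)$, with $\mu_0\asymp1$. Consequently, for $0<s\le1$ and $j\in\{1,2\}$,*

$$\Pr(S\le s)\asymp s^a,\qquad \mathbb E\min\{1,(s/S)^j\}\le Cs^{\min\{a,j\}}\log(e/s).\tag{4}$$

*Moreover, if $t\sim\mathcal N(0,1)$, $\gamma\ge1/2$, and $E$ is $2\pi$-periodic with measure $\ell$ per period, then*

$$c\ell\le\Pr(t\ge1,\ \gamma t\in E)\le\Pr(\gamma t\in E)\le C\ell.\tag{5}$$

*Proof.* The function $h$ has finitely many zeros per period. It has a $C^2$ inverse near each of them and is bounded away from zero elsewhere. A change of variables gives the density, and (4) follows by integration. For the lower bound in (5), as $t$ ranges over $[1,1+4\pi]$, the value $\gamma t$ covers at least $\lfloor2\gamma\rfloor\ge\gamma$ periods, and the Gaussian density is bounded below on this range. The upper bound holds because the phase density is bounded. ∎

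**Lemma 10 (Continuity).** *Let $\Theta$ be regular, let $(\Theta,e,z)$ be independent of $\epsilon$, and suppose $|e|,|z|\le\tau$ w.h.p. Given $(\Theta,e,z)$, consider the total variation distance between the laws of $z+\epsilon\sigma(\Theta+e)$ and $\epsilon\sigma(\Theta)$. Its expectation is at most $C\tau^c$ plus a negligible term.*

*Proof.* Both $q'$ and $uq'$ are integrable. So the distance between the laws of $z+\epsilon s'$ and $\epsilon s$ is at most $C(|z|/s+|\log(s'/s)|)$. Assume $\tau$ is small and put $r=\tau^{1/(2+2p)}$. If $|h(\Theta)|\ge r$ and $|e|,|z|\le\tau$, this bound is at most $C(\tau/r^p+\tau/r)\le C\sqrt\tau$. Finally, $\Pr(|h(\Theta)|<r)\le Cr$. ∎

**Lemma 11 (The constant $M$).** *If $a=1$, then $M=\pi q(0)$. If $a<1$, or if $1<a<2$ and $q(0)=0$, then $M\neq0$.*

*Proof.* The first claim is Fourier inversion. In the other cases $\mathbb E|\epsilon|^{-a}<\infty$. For $\tau>0$,

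$$\int_0^\infty e^{-\tau s}\varphi(s)s^{a-1}ds=\Gamma(a)\,\mathrm{Re}\,\mathbb E(\tau-i\epsilon)^{-a}.$$

Dominated convergence as $\tau\to0$ gives $M=\Gamma(a)\cos(\pi a/2)\,\mathbb E|\epsilon|^{-a}\ne0$. ∎

This proves (3). For Gaussian noise $M>0$ because $\varphi>0$. The table in Theorem 1 therefore follows from Theorems 4–6.

**Lemma 12 (Characteristic function of the marginal noise).** *Let $a<2$ and $\chi(\omega)=\mathbb Ee^{i\omega\xi}$. For $\omega\ge2$,*

$$\chi(\omega)=a\mu_0M\omega^{-a}+O\big(\omega^{-\min\{2,2a\}}\log\omega\big).$$

*Proof.* We have $\chi(\omega)=\mathbb E\varphi(\omega|h(\Theta)|^p)$. By (2), the event $|h(\Theta)|>u_0$ contributes $O(\omega^{-2})$. On its complement we use Lemma 9 and substitute $s=\omega u^p$. The constant part of the density contributes

$$a\mu_0\omega^{-a}\int_0^{\omega u_0^p}\varphi(s)s^{a-1}ds=a\mu_0M\omega^{-a}+O(\omega^{-2}).$$

The $O(u)$ part contributes at most $C\omega^{-2a}\int_0^\omega s^{2a-1}(1+s^2)^{-1}ds$, which is within the stated error. ∎

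## Appendix B. Analysis of Estimation with Partial Information

### B.1 Proof of Lemma 2

By (5), the number $N$ of selected samples satisfies $N\asymp m\ell$ w.h.p. Put $u=f'/\|f'\|$. A selected covariate has the form $tu+x_\perp$, where $x_\perp$ is an independent standard Gaussian on $u^\perp$. By (5), $\Pr(t\ge1)\ge c$ given selection, so the second moment matrix is at least $cI$.

Truncate at $\|x\|^2\le4d$, which has a negligible effect. The matrix Chernoff bound then gives $X^\top X\succeq cNI$ w.h.p. for the selected design matrix $X$. Hence $X^+=(X^\top X)^{-1}X^\top$ has norm at most $(cN)^{-1/2}$, and the terms $b_i$ contribute at most $Cb$ to the error.

Each coordinate of $X^+e$ is a linear form in $e$ whose coefficient vector has norm at most $(cN)^{-1/2}$. By Bernstein's inequality, all coordinates are at most $sN^{-1/2}\mathrm{polylog}$ in absolute value w.h.p. ∎

### B.2 Proof of Lemma 3

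Use $C\log n$ batches of size $m$. We maintain estimates with

$$\|f'-f^*\|\le r,\qquad\|w'-w^*\|\le r^p.\tag{6}$$

Initially $r=1/(4K)$, and $w'$ is the OLS estimate. It suffices to show that one fresh batch halves $r$ as long as $r\ge(d/n)\,\mathrm{polylog}$.

Select the samples for which $\theta_i=\langle f',x_i\rangle\bmod\pi$ lies in $[Kr,2Kr]$. W.h.p., every sample satisfies

$$|\langle f^*-f',x_i\rangle|\le r\log n,\qquad|\langle w^*-w',x_i\rangle|\le r^p\log n.$$

*Updating $w'$.* The selected samples have noise level at most $(3Kr)^p$. By Lemma 2, least squares on them has error at most $(3Kr)^p\sqrt{d/(mKr)}\,\mathrm{polylog}\le(r/2)^p$.

*Updating $f'$.* Let $V(t)=\mathbb E[\epsilon^2]\,|\sin t|^{2p}$. On $[Kr/2,3Kr]$ we have $V'\asymp(Kr)^{2p-1}$ and $|V''|\le C(Kr)^{2p-2}$. Using the old $w'$, define

$$Z_i=\frac{(y_i-\langle w',x_i\rangle)^2-V(\theta_i)}{V'(\theta_i)}.$$

The squared residual has conditional mean $V(\theta_i+\langle f^*-f',x_i\rangle)+\langle w^*-w',x_i\rangle^2$. Taylor's theorem gives $\mathbb E[Z_i\mid x_i]=\langle f^*-f',x_i\rangle+b_i$, where

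$$|b_i|\le Cr\,(K^{-1}+K^{1-2p})\log^2n.$$

Since $p>1/2$, this is $o(r)$ when $K$ is a large enough power of $\log n$. The centered part of $Z_i$ has conditional sub-exponential norm at most $CKr$. By Lemma 2, regressing $Z_i$ on $x_i$ estimates $f^*-f'$ to within

$$o(r)+Kr\sqrt{d/(mKr)}\,\mathrm{polylog}\le r/2.$$

Adding this estimate to $f'$ restores (6) with $r/2$ in place of $r$. ∎

## Appendix C. Proof of Theorem 5

If $\kappa=2$, the claim is the OLS bound. Otherwise $a<2$, $M\ne0$ and $\kappa=2a-\nu$. Here $\nu=1$ if $a>1$ and $q(0)>0$, and $\nu=a$ in the remaining cases.

Let $\Delta=w^*-\hat w$. Initially $\|\Delta\|\le\lambda$ w.h.p. We show that each iteration preserves this inequality w.h.p. The stopping rule then gives the theorem. Throughout, $n^{-C}\le\lambda\le n^{-c}$.

*Means.* The residual is $\rho=\langle\Delta,x\rangle+\epsilon\sigma(\langle f^*,x\rangle)$. Expand $\varphi(\omega\sigma(t))=\sum_lc_le^{ilt}$ in $L^2$. Then $|c_l|\le1$, and $c_0=\chi(\omega)$ is the function of Lemma 12 for the uniform phase. Gaussian integration gives

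$$\mathbb Ee^{i\omega\rho}=\sum_lc_le^{-\|\omega\Delta+lf^*\|^2/2},\qquad \mathbb E\,xe^{i\omega\rho}=i\sum_lc_l(\omega\Delta+lf^*)e^{-\|\omega\Delta+lf^*\|^2/2}.$$

For $0\le\omega\le1/\lambda$ we have $\|\omega\Delta\|\le1$. Since $\gamma\ge\log n$, the terms with $l\ne0$ have a negligible sum. Up to negligible errors, therefore,

$$\mathbb E\Psi'(\rho/\lambda)=B,\qquad\lambda\,\mathbb E[x\Psi(\rho/\lambda)]=B\Delta,$$

where

$$B=\int\psi(\omega)\,\omega\,\chi(\omega/\lambda)\,e^{-\omega^2\|\Delta\|^2/(2\lambda^2)}d\omega.$$

By Lemma 12 the integrand has constant sign, and $|B|\ge c\lambda^a$.

*Fluctuations.* Both $|\Psi(v)|$ and $|\Psi'(v)|$ are at most $C(1+|v|)^{-2}$. W.h.p. $|\langle\Delta,x\rangle|\le\lambda\log n$. On this event their squares at $v=\rho/\lambda$ are at most $(1+|\epsilon|S/\lambda)^{-4}\,\mathrm{polylog}$, where $S=\sigma(\langle f^*,x\rangle)$. From $q(u)\le q(0)+C|u|$ and (4),

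$$\mathbb E(1+|\epsilon|S/\lambda)^{-4}\le C\,\mathbb E\min\Big\{1,\ \frac{q(0)\lambda}S+\frac{\lambda^2}{S^2}\Big\}\le C\lambda^\nu\log n.$$

Also $\lambda^\nu\ge\lambda^\kappa\ge1/m$. Truncate the coordinates of $x$ at $\log n$ and apply Bernstein's inequality. W.h.p., the batch averages of $\Psi'(\rho/\lambda)$ and of each $x_j\Psi(\rho/\lambda)$ lie within $\sqrt{\lambda^\nu/m}\,\mathrm{polylog}$ of their means.

For large $L$, the average of $\Psi'$ is thus at least $|B|/2$ in absolute value. The new error is at most

$$\frac{\lambda\sqrt{d\lambda^\nu/m}}{\lambda^a}\,\mathrm{polylog}=\lambda\sqrt{\frac d{m\lambda^\kappa}}\,\mathrm{polylog}\le\frac\lambda2.\qquad∎$$

## Appendix D. Proofs of the Minimax Rate and the Lower Bound

### D.1 Technical lemmas

**Lemma 13 (Fano's method in Hellinger distance).** *Let $P_w$ be the law of $(x,\langle w,x\rangle+\xi)$, where $x\sim\mathcal N(0,I)$. Suppose the conditional density $g_x$ of $\xi$ given $x$ does not depend on $w$ and satisfies $g_x(u)\le n^C/(1+u^2)$. Let $\delta\le1$, and suppose $H^2(P_w,P_0)\le d/(n\log^2n)$ whenever $\|w\|=\delta$. If $w$ is uniform on this sphere, every estimator based on $n$ samples has $\|\hat w-w\|>\delta/4$ with probability $1-o(1)$.*

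*Proof.* Let $\tilde g_x$ be the mixture of $g_x$ and the Cauchy density with weights $1-1/n$ and $1/n$. Then $H^2(g_x,\tilde g_x)\le2/n$ and $g_x(u-z)/\tilde g_x(u)\le n^{C}(1+z^2)$.

If $dP/dQ\le\Lambda$, then $\mathrm{KL}(P\|Q)\le C(1+\log\Lambda)H^2(P,Q)$. This follows from $r\log r-r+1\le C(1+\log\Lambda)(\sqrt r-1)^2$ on $[0,\Lambda]$. Apply it with $z=\langle w,x\rangle\sim\mathcal N(0,\delta^2)$. The mutual information between $w$ and the data then satisfies

$$I\le n\,\mathbb E\,\mathrm{KL}\big(g_x(\cdot-z)\,\|\,\tilde g_x\big)\le Cn\log n\Big(\frac d{n\log^2n}+\frac1n\Big)=o(d).$$

A ball of radius $\delta/4$ has prior mass at most $e^{-cd}$. Fano's inequality in its small-ball form (Duchi and Wainwright, 2013) bounds the success probability by $(I+\log2)/(cd)=o(1)$. ∎

**Lemma 14 (Independent noise).** *Suppose $\kappa>a$, and let $\xi=\epsilon\sigma(\Theta)$ for a regular phase independent of $x$. Then the conclusion of Lemma 13 holds with $\delta=(d/(n\log^4n))^{1/\kappa}$.*

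*Proof.* By (3), $a\ge1$, so $\kappa>1$. Lemma 12 gives

$$|\chi(\omega)|\le C(1+|\omega|)^{-(\kappa+1)/2}.\tag{7}$$

Indeed, if $M=0$ the decay is $\omega^{-2}\log\omega$, and otherwise $a\ge(\kappa+1)/2$. The right side of (7) is integrable. So the density $g$ of $\xi$ is bounded and has a fixed modulus of continuity. The formula $g(u)=\mathbb E[q(u/S)/S]$ and (2) also give $g(u)\le C/u^2$. This verifies the density condition of Lemma 13.

*Near zero.* We have $\Pr(|\xi|\le u)\ge cu$ for small $u$. If $q(0)>0$, this holds because $S\le1$. If $a=1$, it follows from (4). By (3), these are the only cases. Hence $g\ge c$ on a fixed interval $[-u_1,u_1]$. For $|z|\le u_1/4$, Plancherel's identity and (7) give

$$\int_{|u|\le u_1/2}\big(\sqrt{g(u-z)}-\sqrt{g(u)}\big)^2du\le C\int\min\{1,z^2\omega^2\}\,|\chi(\omega)|^2d\omega\le C|z|^\kappa\log(e+1/|z|).$$

*Away from zero.* We have $ug'(u)=\mathbb E[(u/S)q'(u/S)/S]$. Cauchy–Schwarz and (2) give

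$$\int u^2\frac{g'(u)^2}{g(u)}du\le\int u^2\frac{q'(u)^2}{q(u)}du<\infty.$$

So $(\sqrt g)'$ has bounded $L^2$ norm on $\{|u|\ge u_1/4\}$, and the region $|u|>u_1/2$ contributes $O(z^2)$.

It follows that $H^2(g(\cdot-z),g)\le C|z|^\kappa\log(e+1/|z|)$. For $|z|>u_1/4$ this bound is trivial. Averaging over $z\sim\mathcal N(0,\delta^2)$ gives $H^2(P_w,P_0)\le C\delta^\kappa\log n$, so Lemma 13 applies. ∎

### D.2 Proof of Theorem 4

*Lower bound.* We first check that

$$H^2(q(\cdot-z),q)\le Cz^2\log(e+1/|z|).\tag{8}$$

If $q(0)>0$, then $q$ has finite Fisher information by (2) and the Lipschitz property, which gives (8). If $q(0)=0$, then $q(u)\le C|u|$, so the region $|u|\le2|z|$ contributes $O(z^2)$. The rest contributes at most $z^2\int_{|u|\ge|z|}q'^2/q$, and this integral is $O(\log(e+1/|z|))$ by (2).

Now fix $f^*$, and replace the noise level $S$ by $\max\{S,n^{-2p}\}$. By (4), this changes the law of the data by $O(1/n)$ in total variation. It also ensures the density condition of Lemma 13. Let $\|w\|=\delta\ge n^{-C}$. W.h.p. $|\langle w,x\rangle|\le\delta\log n$, so (8) and (4) give

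$$H^2(P_w,P_0)\le\delta^{\min\{a,2\}}\,\mathrm{polylog}.$$

Apply Lemma 13 with $\delta^{\min\{a,2\}}=d/(n\,\mathrm{polylog})$.

*Upper bound.* OLS handles $p\le1/2$. For $p>1/2$, take a net of the parameter set with mesh $n^{-C}$ and size $e^{O(d\log n)}$, and maximize the likelihood over the net. By Lemma 10, for large $C$ we may assume that $(w^*,f^*)$ belongs to the net, at a cost of $O(n^{-2p-1})$ in risk.

Write $P_{w,f}$ for the law of one sample. A fixed $(w,f)$ has likelihood at least that of the truth with probability at most $\exp(-nH^2(P_{w,f},P_{w^*,f^*})/2)$. By a union bound, the maximizer satisfies $H^2\le Cd\log n/n$ w.h.p. It remains to prove

$$H^2(P_{w,f},P_{w^*,f^*})\ge c\|\Delta\|^a,\qquad\Delta=w^*-w.\tag{9}$$

Choose $C_0\ge2$ with $\Pr(|\epsilon|<C_0)\ge0.9$. Consider any $x$ with $|\langle\Delta,x\rangle|\ge C_0\sigma(\langle f^*,x\rangle)$. Under the truth, $y-\langle w,x\rangle$ has the sign of $\langle\Delta,x\rangle$ with probability at least $0.9$. Under $(w,f)$, this probability is at most $1/2$ by symmetry. So the conditional squared Hellinger distance at such an $x$ is at least $c$.

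To bound the probability of such $x$, put $t=\langle f^*,x\rangle/\gamma$. Then $\langle\Delta,x\rangle=\Delta_\parallel t+\|\Delta_\perp\|Z$ with $Z\sim\mathcal N(0,1)$ independent of $t$. By (4) and (5), the event $\{t\ge1,\ \sigma(\gamma t)\le\|\Delta\|/C_0\}$ has probability at least $c\|\Delta\|^a$. Independently, with constant probability, $|Z|\ge1$ and the two terms have the same sign. In that case $|\langle\Delta,x\rangle|\ge\|\Delta\|$. This proves (9). ∎

### D.3 Proof of Theorem 6

Let $Q_w$ denote the model $y=\langle w,x\rangle+\epsilon\sigma(\Theta)$, with $\Theta$ uniform and independent of $(x,\epsilon)$.

**Lemma 15 (Transfer).** *Assume CLWE and $\gamma\ge d^\eta$. For every polynomial-time estimator and all large $d$,*

$$R(\hat w)\ge\sup_{\|w\|\le1}\mathbb E_{Q_w}\|\hat w-w\|^2-n^{-3}.$$

*Proof.* Let $k=\min\{d,\lfloor\gamma^2/36\rfloor\}$ and $\beta=n^{-C}$ for a large constant $C$. Then $\gamma\ge6\sqrt k$, and $d$, $n$ and $\gamma/\beta$ are all polynomial in $k$. Fix a vector $w$ that attains the supremum to within $n^{-4}$.

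Given $n$ Continuous LWE pairs $(x_i,\Theta_i)$ in dimension $k$, define a distinguisher as follows.

1. Append $d-k$ independent standard Gaussian coordinates to each $x_i$.
2. Draw $\epsilon_i$ and set $y_i=\langle w,x_i\rangle+\epsilon_i\sigma(\Theta_i)$.
3. Run the estimator, and accept with probability $\|\hat w-w\|^2/4$.

In the null case the acceptance probability is $\frac14\mathbb E_{Q_w}\|\hat w-w\|^2$. In the planted case, put $f^*=(f,0)$. By Lemma 10, the data are within $n^{-4}$ in total variation of model (1) with parameters $(w,f^*)$. So the acceptance probability is at most $\frac14R(\hat w)+n^{-4}$. Under CLWE the two probabilities differ negligibly. ∎

If $\kappa\le a$, then $\kappa=\min\{a,2\}$, and Theorem 6 follows from Theorem 4. If $\kappa>a$, Lemmas 14 and 15 give

$$R(\hat w)\ge c\Big(\frac d{n\log^4n}\Big)^{2/\kappa}-n^{-3}.$$

The first term dominates because $\kappa>1$. ∎

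### D.4 Proof of Corollary 7

The minimax rate is Theorem 4. For OLS, $\sum_ix_ix_i^\top\succeq(1-o(1))nI$ w.h.p., and $\mathbb E\epsilon^2=2$. Its risk is therefore at most

$$\frac{1+o(1)}n\,\mathbb E\big[2\sin^2(\langle f^*,x\rangle)\|x\|^2\big]=\frac{1+o(1)}n\big(d-(d-4\gamma^2)e^{-2\gamma^2}\big)=(1+o(1))\frac dn.$$

For the lower bound, let $\Theta$ be uniform. Then $(|\epsilon|,\Theta)$ are the polar coordinates of a standard Gaussian vector in the plane, as in the Box–Muller transform. Hence $\epsilon\sin\Theta\sim\mathcal N(0,1)$, and $Q_w$ is standard Gaussian linear regression.

Give the coordinates of $w$ independent priors proportional to $\cos^2(\pi\sqrt d\,w_j/2)$ on $[-d^{-1/2},d^{-1/2}]$. For each coordinate, the prior has Fisher information $\pi^2d$ and the data have Fisher information $n$. The van Trees inequality bounds the Bayes risk below by $d/(n+\pi^2d)$. Lemma 15 completes the proof. ∎

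## Appendix E. Proof of Theorem 8

### E.1 Below the threshold

By (3), $p>1/2$. Compute the OLS estimate $w'$ on a third of the data, and put $\Delta=w^*-w'$. On another third, average the matrices $(y_i-\langle w',x_i\rangle)^2(x_ix_i^\top-I)$.

Let $u=f^*/\gamma$, and expand $V(t)=\mathbb E[\epsilon^2]|\sin t|^{2p}=\sum_lv_le^{2ilt}$. The average has mean $2\Delta\Delta^\top+\Lambda uu^\top$, where, for $t\sim\mathcal N(0,1)$,

$$\Lambda=\mathbb E[V(\gamma t)(t^2-1)]=-\sum_{l\ne0}4l^2\gamma^2v_l\,e^{-2l^2\gamma^2}.$$

On $[0,\pi/2]$, $V$ is strictly increasing, while $\cos2t$ is decreasing with mean zero. Hence $v_1=v_{-1}<0$. For $\gamma\ge\gamma_0$ these two terms dominate, so

$$\Lambda\ge ce^{-2\gamma^2}\ge c(d/n)^{(1-\eta)/2}.$$

W.h.p. $\|\Delta\|^2=\tilde O(d/n)$. After truncating the residuals at $\log n$ and $\|x_i\|^2$ at $4d$, the matrix Bernstein inequality bounds the sampling error by $\tilde O(\sqrt{d/n})$ in operator norm. By the Davis–Kahan theorem, the top eigenvector $\hat u$ satisfies $\|\gamma\hat u\mp f^*\|=\tilde O((d/n)^{\eta/2})$ for one choice of sign. The sign of $f^*$ does not affect the model, so Lemma 3 applies to the remaining data. ∎

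### E.2 Above the threshold

*From estimation to testing.* Given $(x_i,\xi_i)_{i\le n}$, draw $w$ uniformly from the sphere of radius $\delta$, with $\delta$ as in Lemma 14. Run the estimator on the labels $y_i=\langle w,x_i\rangle+\xi_i$, and accept if $\|\hat w-w\|\le\delta/4$. Under $\mathbb P$, the test accepts with probability $1-o(1)$ by Markov's inequality. Under $\mathbb Q$, it accepts with probability $o(1)$ by Lemma 14.

*Low-degree bound.* Let $\mathsf h_j$ be the orthonormal Hermite polynomials. For $t\sim\mathcal N(0,1)$ and $\xi=\epsilon\sigma(\gamma t)$, put

$$\alpha_j=\mathbb E\big(\mathbb E[\mathsf h_j(t)\mid\xi]\big)^2.$$

Then $\alpha_0=1$. Since $\sigma$ is even, $\alpha_j=0$ for odd $j$.

For $f^*=\gamma u$, the one-sample likelihood ratio has Hermite expansion $\sum_j\mathbb E[\mathsf h_j(t)\mid\xi]\,\mathsf h_j(\langle u,x\rangle)$. Also $\mathbb E\,\mathsf h_j(\langle u,x\rangle)\mathsf h_{j'}(\langle u',x\rangle)=\mathbf 1_{j=j'}\langle u,u'\rangle^j$. So the projection $L_D$ of $d\mathbb P/d\mathbb Q$ onto degree at most $D$ in the covariates satisfies

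$$\|L_D\|^2=\sum_{j_1+\dots+j_n\le D}\alpha_{j_1}\cdots\alpha_{j_n}\,\mathbb E\langle u,u'\rangle^{j_1+\dots+j_n}\le\Big(\sum_j\alpha_j\varrho^j\Big)^n,\tag{10}$$

where $u,u'$ are independent uniform unit vectors and $\varrho=\sqrt{D/d}$. The inequality uses $0\le\mathbb E\langle u,u'\rangle^j\le(j/d)^{j/2}$.

By Jensen's inequality, $\alpha_j$ can only increase if we condition on $\gamma t\bmod\pi$ instead of $\xi$. The density of this phase is bounded below. Parseval's identity therefore gives, for $j\ge1$,

$$\alpha_j\le C\sum_{l\ne0}\big|\mathbb E\,\mathsf h_j(t)e^{2il\gamma t}\big|^2=C\sum_{l\ne0}e^{-4l^2\gamma^2}\frac{(4l^2\gamma^2)^j}{j!}.$$

Take $D=d^{\eta^2/4}$, so that $\varrho=o(1)$. Summing over even $j\ge2$ and using $\cosh z-1\le z^2e^z$,

$$\sum_{j\ge2}\alpha_j\varrho^j\le C\sum_{l\ge1}e^{-4l^2\gamma^2}\big(\cosh(4l^2\gamma^2\varrho)-1\big)\le C\varrho^2e^{-4\gamma^2(1-\eta/4)}\le C\frac Dd\Big(\frac dn\Big)^{1+\eta/2}.$$

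Since $n/d\ge d^\eta$, (10) gives $\|L_D\|^2\le\exp(Cd^{-\eta^2/4})=1+o(1)$. Finally, by Cauchy–Schwarz,

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le\sqrt{\|L_D\|^2-1}\,\sqrt{\mathrm{Var}_{\mathbb Q}F}=o(1)\sqrt{\mathrm{Var}_{\mathbb Q}F}.\qquad∎$$
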